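# FAITHFUL BY MARGIN: WHICH CLASS GEOMETRIES SURVIVE DEPTH?

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A nearest-prototype classifier is *faithful* to a taxonomy when its squared prototype distances equal the tree distances. Faithfulness can be imposed by freezing the head, a construction that would work equally well for any Euclidean configuration of classes. We ask whether faithfulness can emerge with a learned head, and whether being a tree then matters. We study a hinge loss that asks only for each logit margin to be *at least* half the cost of the corresponding mistake. The model has unconstrained features, any sequence of plain and residual linear layers, and a separate weight decay on each layer. We prove that every full-rank local minimizer of the deep model is exactly faithful and has no class-dependent offsets. We then determine when such minimizers exist: they exist at every depth if and only if the cost is the effective resistance metric of a graph. Every taxonomy qualifies, for all weight decays below a threshold independent of depth and architecture. Every other cost fails beyond a finite depth, which we identify. Among systems of class groupings, only trees succeed for every weighting.

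## 1 INTRODUCTION

A taxonomy $\mathcal T$ is an edge-weighted tree whose leaves are $K$ classes. The path length $d_{\mathcal T}(u,v)$ is the cost of confusing $u$ with $v$. Anonymous (2027) calls a nearest-prototype classifier *$\mathcal T$-faithful* if its prototypes satisfy

$$\|m_u-m_v\|_A^2=d_{\mathcal T}(u,v)\qquad\text{for all }u,v, \tag{1}$$

where $\|\cdot\|_A$ is the norm with which it decides. That work obtains equation 1 by freezing the head, following Liang & Davis (2023). It also finds two obstacles to learning the head with squared error. The regression targets must compensate for the backbone's unknown regularization, and the learned rule has class-dependent offsets.

The frozen construction is stated through the tree's Laplacian, but it uses only that $d_{\mathcal T}$ is a squared Euclidean distance. This raises a question. *Is there a reason for a network to learn the geometry of a tree that does not apply to other Euclidean geometries?*

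We show that there is. Suppose we impose only lower bounds on the margins and leave the rest to weight decay. The constraints can push classes apart but cannot pull them together, so their multipliers form a graph Laplacian. At a minimizer, this Laplacian must equal the gradient of the backbone's effective regularizer. As depth grows, that gradient becomes proportional to the pseudo-inverse of the class Gram matrix. For a taxonomy, this pseudo-inverse is itself a Laplacian.

The closest earlier result is due to Garrod et al. (2026). They show that, with equal margins, the regular simplex remains a local optimum of a deep linear model. They do not treat unequal margins or classify the full-rank local optima.

We make three contributions. **First,** we describe local minimizers for arbitrary symmetric costs. With a nonempty backbone, one of rank $p$ matches at least $\binom{p+1}{2}$ costs exactly, and one of full rank is a faithful prototype rule (§2). **Second,** we show that full-rank local minimizers exist for all backbones exactly when the cost is a resistance metric. For taxonomies, these minimizers avoid both obstacles above (§3.2). **Third,** we find the depth at which any other cost fails, and deduce a characterization of trees (§3.3).

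## 2 MARGIN TRAINING WITH A LEARNED HEAD

### 2.1 Model & Objective

Let $K\ge3$ and $J=I-\frac1K\mathbb 1\mathbb 1^\top$. A *cost* is a symmetric $K\times K$ matrix $c$ with zero diagonal and positive entries elsewhere. Its centered Gram matrix is $G_c=-\frac12JcJ$. We call $c$ *simplicial* if $G_c$ is positive-definite on $\mathbb 1^\perp$. Equivalently, $c$ lists the squared distances between $K$ affinely independent points.

We call $c$ a *resistance metric* if $G_c=L^\dagger$ for the Laplacian $L$ of a connected weighted graph on the classes. Then $c_{uv}$ is the effective resistance between $u$ and $v$. Kron reduction shows that effective resistances among any subset of a graph's vertices form a resistance metric (Dörfler & Bullo, 2013). In particular, $d_{\mathcal T}$ is one.

Fix a width $d\ge K$. The model has free class features $H=X_0\in\mathbb R^{K\times d}$, a *backbone* with weights $X_1,\dots,X_r\in\mathbb R^{d\times d}$, and a head $W=X_{r+1}^\top\in\mathbb R^{K\times d}$ with bias $b$. Each backbone layer is either *plain*, $B_j=X_j$, or *residual*, $B_j=I+X_j$. The final features are the rows $m_u$ of $M=HB_1\cdots B_r$. Writing $Z=MW^\top$, the margin of class $u$ over class $v$ is

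$$\mu_{uv}=(Z_{uu}+b_u)-(Z_{uv}+b_v).$$

For weight decays $\lambda_0,\dots,\lambda_{r+1}>0$, we minimize

$$\mathcal J=\mathcal L(Z,b)+\sum_{j=0}^{r+1}\frac{\lambda_j}{2}\|X_j\|_F^2,\qquad \mathcal L(Z,b)=\sum_{u\ne v}\Big[\tfrac12c_{uv}-\mu_{uv}\Big]_+. \tag{2}$$

This is the multiclass hinge loss of Weston & Watkins (1999), with margins rescaled as in Taskar et al. (2003). Taxonomy-dependent hinge losses go back to Cai & Hofmann (2004) and Dekel et al. (2004). The loss mentions no prototypes and never penalizes a margin for being too large.

**One feature per class.** Suppose each class has $n$ samples, with the loss and feature decay averaged within each class. Given the other weights, all samples of a class minimize the same strictly convex function, so they coincide at a local minimizer. Conversely, replacing samples by their class means never increases the objective. The local minimizers of the two problems therefore correspond.

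### 2.2 Characterizing the Local Minimizers

We extend the terminology of Anonymous (2027) to general costs.

**Definition 1.** $(M,W,b)$ is a *prototype rule* with metric $A\succ0$ if $W=MA$ and $b_u+\frac12\|m_u\|_A^2$ does not depend on $u$. A pair $\{u,v\}$ is *exact* if $\|m_u-m_v\|_A^2=c_{uv}$. A prototype rule is *faithful* if all pairs are exact.

A prototype rule predicts the class whose feature is nearest in $\|\cdot\|_A$, without offsets. The *rank* of a parameter point is $\operatorname{rank}(JM)$, and *full rank* means $K-1$.

**Theorem 2.** *Fix any cost, backbone and weight decays, and consider a local minimizer of $\mathcal J$ of rank $p$.*

*(i) We have $W=MA$ for some $A\succ0$. Replacing $b_u$ by $-\frac12\|m_u\|_A^2$ for all $u$ leaves $\mathcal J$ unchanged.*

*(ii) If $r\ge1$, at least $\binom{p+1}{2}$ pairs are exact.*

*(iii) If $r\ge1$ and $p=K-1$, the local minimizer is a faithful prototype rule.*

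The proof is in §B. For a simplicial cost, no head can be faithful on features of lower rank. Part (iii) thus says that if the learned features admit a faithful head at all, the learned head is faithful.

With no backbone, or with residual layers held near the identity, faithfulness is globally optimal. Put $\kappa=\sqrt{\lambda_0\lambda_{r+1}}$.

**Proposition 3.** *Let $c$ be simplicial, let all $r\ge0$ backbone layers be residual, and suppose*

$$2\kappa^2\operatorname{tr}(G_c)\sum_{j=1}^r\lambda_j^{-1}<\min\{\kappa/K,\ 1-\kappa/K\}.$$

*Then $\mathcal J$ attains its minimum, and every global minimizer is a faithful prototype rule. For $r=0$ the condition reads $\kappa<K$, and every local minimizer is global.*

See §C for the proof. The shallow model therefore learns every simplicial cost. Any advantage of trees has to come from depth.

## 3 WHICH COSTS SURVIVE DEPTH

### 3.1 The Effective Regularizer

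Count layers $0$ and $r+1$ as plain. For $\theta\ge0$, define

$$g_j(\theta)=\xi_j(\theta)=\sqrt{\theta/\lambda_j}\quad\text{(plain)},\qquad g_j(\theta)=1+\xi_j(\theta)=\tfrac12\Big(1+\sqrt{1+4\theta/\lambda_j}\Big)\quad\text{(residual)}.$$

In both cases $\lambda_j\xi_jg_j=\theta$. Let $\vartheta$ be the inverse of the increasing bijection $\theta\mapsto\prod_{j=0}^{r+1}g_j(\theta)$ of $[0,\infty)$, and set

$$\varphi(\sigma)=\sum_{j=0}^{r+1}\frac{\lambda_j}2\,\xi_j(\vartheta(\sigma))^2.$$

This is the least penalty at which the network can produce a singular value $\sigma$ (§A). Functions of $G_c$ are applied on $\mathbb 1^\perp$ and extended by zero on $\mathbb 1$.

**Proposition 4.** *(i) If $r\ge1$ and $\mathcal J$ has a full-rank local minimizer, then $c$ is simplicial and the off-diagonal entries of $\varphi'(G_c)$ lie in $[-1,0]$.*

*(ii) If $c$ is simplicial and these entries lie in $(-1,0)$, then $\mathcal J$ has a full-rank local minimizer that is a faithful prototype rule.*

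The proof is in §C. Scaling all weight decays scales $\varphi'$ by the same factor, so the bound $-1$ only asks that regularization be weak enough. The sign condition is the real restriction.

### 3.2 Resistance Metrics

**Theorem 5.** *For a cost $c$, the following are equivalent.*

*(i) $c$ is a resistance metric.*

*(ii) There is $\bar\lambda>0$ such that $\mathcal J$ has a full-rank local minimizer for every backbone and all $\lambda_0,\dots,\lambda_{r+1}\in(0,\bar\lambda)$.*

*(iii) For infinitely many $r$, a backbone of $r$ plain layers has a full-rank local minimizer for some choice of weight decays.*

*If $G_c=L^\dagger$, one may take $\bar\lambda=2/\max\{1,\|L\|_2\}$.*

The main step in the proof (§D) shows that, for every backbone, $\varphi'$ is a nonnegative mixture of a constant and the functions $1/(\sigma+t)$. Each of these maps $L^\dagger$ to a Laplacian. We can therefore verify the sign condition without knowing the regularizer.

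**Corollary 6.** *Let $c=d_{\mathcal T}$, let $w$ be the smallest weight of a leaf edge, and suppose every $\lambda_j<2\min\{1,w\}$. For every backbone, $\mathcal J$ has a local minimizer that is a $\mathcal T$-faithful prototype rule. Every local minimizer either is such a rule or has features on which no head is $\mathcal T$-faithful.*

### 3.3 Critical Depth and the Role of Trees

For a simplicial cost, define

$$\alpha^*(c)=\max\{\alpha\in(0,1]:\ (G_c^\dagger)^\alpha\text{ has no positive off-diagonal entry}\}.$$

**Theorem 7.** *This maximum exists, and it equals $1$ exactly for resistance metrics. Consider a backbone of $r\ge1$ plain layers.*

*(i) If $\frac r{r+2}<\alpha^*(c)$, a faithful local minimizer exists for all sufficiently small weight decays.*

*(ii) If $\frac r{r+2}>\alpha^*(c)$, no local minimizer has full rank, whatever the weight decays.*

Labels often belong to overlapping groups. A car, for example, has both a make and a body style. Let $\mathcal S$ be a family of nonempty proper subsets of the classes that includes all singletons. Positive weights $w_S$ define the simplicial cost

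$$c_w(u,v)=\sum_{S\in\mathcal S}w_S\,\big|\mathbb 1_S(u)-\mathbb 1_S(v)\big|.$$

Two sets *cross* if they divide the classes into four nonempty parts. If no two members cross, the members of $\mathcal S$ are the edge cuts of a taxonomy and $c_w$ is its distance (Buneman, 1971).

**Corollary 8.** *The cost $c_w$ satisfies the conditions of Theorem 5 for every positive weighting $w$ if and only if no two members of $\mathcal S$ cross.*

Both results are proved in §D.

**One layer can be too many.** Arrange $K=q^2$ classes in a grid, and give weight one to every singleton, row and column. Then $G_c=J+q(\Pi_1+\Pi_2)$, where $\Pi_1$ and $\Pi_2$ project onto the centered functions of the row and of the column. With $t=(q+1)^{-\alpha}$,

$$(G_c^\dagger)^\alpha=J-(1-t)(\Pi_1+\Pi_2).$$

Entries for distinct classes that share a row or column are negative. All other off-diagonal entries equal $(1-2t)/q^2$. Hence $\alpha^*=\log2/\log(q+1)$, which is below $1/3$ for $q\ge8$.

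On an $8\times8$ grid with small weight decay, every local minimizer is therefore faithful when $r=0$, and none is faithful once a single plain layer is added. If we keep only the row groups, or only the column groups, faithful local minimizers exist at every depth.

## 4 RELATION TO NEURAL COLLAPSE

**Earlier geometries.** Neural collapse places classes on a regular simplex (Papyan et al., 2020), and is usually analyzed with unconstrained features (Mixon et al., 2020). Shallow max-margin versions are known for balanced classes (Ji et al., 2022), imbalanced classes (Thrampoulidis et al., 2022) and per-class logit scalings (Behnia et al., 2023). The case $r=0$ of Proposition 3 adapts the nuclear-norm argument from that literature to pairwise costs.

For deep linear models without biases, Garrod & Keating (2024) show that the simplex is a second-order critical point of weakly regularized cross-entropy. Garrod et al. (2026) show that it is a local, but generally not global, optimum of the hard-margin problem. The simplex corresponds to an equally weighted star. There $G_c\propto J$, and the sign condition holds for every increasing regularizer, so the obstruction of Theorem 7 cannot appear.

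**The two obstacles.** Squared error has a single gradient at the faithful logits, so its targets must be tuned to the regularizer. The hinge loss has a whole box of subgradients there. Changing the backbone moves the multipliers within this box and leaves the logits in place. Offsets vanish because the two margins of each pair have the same lower bound, and both bounds are tight.

**Borrowed tools.** Formulas for $\varphi$ are known for plain networks (Shang et al., 2020) and residual networks (Boix-Adserà, 2025), and §A follows the same majorization method. The count in Theorem 2(ii) adapts the perturbation argument of Barvinok (1995) and Pataki (1998). Laplacians appear as multipliers of distance constraints in Sun et al. (2006). Matrix functions that preserve their sign pattern were studied by Micchelli & Willoughby (1979). Finally, resistance metrics correspond to simplices with no obtuse dihedral angle (Fiedler, 2011; Devriendt, 2022). Theorem 5 gives these simplices a characterization in terms of learning.

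## 5 DISCUSSION AND CONCLUSIONS

Lower bounds on margins, together with weight decay, make exact faithfulness a local optimum for a learned head. A shallow model does this for any simplicial cost. Arbitrarily deep models do it at full rank exactly for resistance metrics. The Laplacian of a taxonomy thus has a role beyond describing its distances: it certifies that the geometry is stable at every depth. For labels organized by a general graph, effective resistances are margins that keep this property.

**Limitations.** We characterize local minimizers, and do not show that an optimizer reaches one of full rank. Deep models can have better minimizers of lower rank. Our classes are balanced, our backbones are linear with one matrix per residual block, and we report no experiments.

The existence results do extend to ReLU layers with unpenalized biases. Large biases keep every unit active nearby and shift the logits by a vector that $b$ absorbs, so the local minimizers persist with the same margins. We do not claim the converse results for ReLU networks.

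**Future work.** It remains to describe the geometry that replaces the faithful one beyond the critical depth, and the initializations from which training retains full rank.

## REFERENCES

Anonymous. Faithful by construction: Hierarchy-aware decision rules for better mistakes. Under review at ICLR, 2027.

A. Barvinok. Problems of distance geometry and convex properties of quadratic maps. *Discrete Comput. Geom.*, 13, 1995.

T. Behnia, G. R. Kini, V. Vakilian, and C. Thrampoulidis. On the implicit geometry of cross-entropy parameterizations for label-imbalanced data. *AISTATS*, 2023.

E. Boix-Adserà. On the inductive bias of infinite-depth ResNets and the bottleneck rank. arXiv:2501.19149, 2025.

P. Buneman. The recovery of trees from measures of dissimilarity. In *Mathematics in the Archaeological and Historical Sciences*, 1971.

L. Cai and T. Hofmann. Hierarchical document categorization with support vector machines. *CIKM*, 2004.

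O. Dekel, J. Keshet, and Y. Singer. Large margin hierarchical classification. *ICML*, 2004.

K. Devriendt. Effective resistance is more than distance: Laplacians, simplices and the Schur complement. *Linear Algebra Appl.*, 639, 2022.

F. Dörfler and F. Bullo. Kron reduction of graphs with applications to electrical networks. *IEEE Trans. Circuits Syst. I*, 60, 2013.

M. Fiedler. *Matrices and Graphs in Geometry*. Cambridge University Press, 2011.

C. Garrod and J. P. Keating. The persistence of neural collapse despite low-rank bias. arXiv:2410.23169, 2024.

C. Garrod, J. P. Keating, and C. Thrampoulidis. The implicit bias of depth: From neural collapse to softmax codes. arXiv:2605.23087, 2026.

R. A. Horn and C. R. Johnson. *Topics in Matrix Analysis*. Cambridge University Press, 1991.

W. Ji, Y. Lu, Y. Zhang, Z. Deng, and W. J. Su. An unconstrained layer-peeled perspective on neural collapse. *ICLR*, 2022.

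T. Liang and J. Davis. Inducing neural collapse to a fixed hierarchy-aware frame for reducing mistake severity. arXiv:2303.05689, 2023.

C. A. Micchelli and R. A. Willoughby. On functions which preserve the class of Stieltjes matrices. *Linear Algebra Appl.*, 23, 1979.

L. Mirsky. Symmetric gauge functions and unitarily invariant norms. *Quart. J. Math.*, 11, 1960.

D. G. Mixon, H. Parshall, and J. Pi. Neural collapse with unconstrained features. arXiv:2011.11619, 2020.

V. Papyan, X. Y. Han, and D. L. Donoho. Prevalence of neural collapse during the terminal phase of deep learning training. *PNAS*, 117, 2020.

G. Pataki. On the rank of extreme matrices in semidefinite programs and the multiplicity of optimal eigenvalues. *Math. Oper. Res.*, 23, 1998.

R. L. Schilling, R. Song, and Z. Vondraček. *Bernstein Functions*. De Gruyter, 2nd edition, 2012.

F. Shang et al. A unified scalable equivalent formulation for Schatten quasi-norms. *Mathematics*, 8, 2020.

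J. Sun, S. Boyd, L. Xiao, and P. Diaconis. The fastest mixing Markov process on a graph and a connection to a maximum variance unfolding problem. *SIAM Review*, 48, 2006.

B. Taskar, C. Guestrin, and D. Koller. Max-margin Markov networks. *NeurIPS*, 2003.

C. Thrampoulidis, G. R. Kini, V. Vakilian, and T. Behnia. Imbalance trouble: Revisiting neural-collapse geometry. *NeurIPS*, 2022.

J. Weston and C. Watkins. Support vector machines for multi-class pattern recognition. *ESANN*, 1999.

## A THE COST OF A LOGIT MATRIX

### A.1 Conventions & Notation

Set $B_0=X_0$ and $B_{r+1}=X_{r+1}$, so that $Z=B_0\cdots B_{r+1}$. The *penalty* is the second term of $\mathcal J$. We write $\sigma_i(\cdot)$ for singular values in decreasing order, and $R(Z)=\sum_i\varphi(\sigma_i(Z))$. The symbols $\|\cdot\|_*$ and $\|\cdot\|_1$ denote the nuclear and entrywise $\ell_1$ norms.

For symmetric $Z$, let $\mathcal D(Z)_{uv}=Z_{uu}+Z_{vv}-2Z_{uv}$. If also $Z=JZJ$, then $\mathcal D(Z)=c$ exactly when $Z=G_c$. Let $\beta(Z)=-\frac12\operatorname{diag}Z$. For symmetric $Z$ and any bias, $\mu_{uv}+\mu_{vu}=\mathcal D(Z)_{uv}$. The margins are symmetric exactly when $b-\beta(Z)$ is constant. Convexity of the hinge gives

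$$\mathcal L(Z,b)\ \ge\ \mathcal L(Z,\beta(Z))=\sum_{u<v}\big[c_{uv}-\mathcal D(Z)_{uv}\big]_+=:\ell(Z). \tag{3}$$

The derivative of $\sum_j\frac{\lambda_j}2\xi_j^2$ in $\theta$ is $\sum_j\lambda_j\xi_jg_j'=\theta\,(\log\prod_jg_j)'$. Since $g_0g_{r+1}=\theta/\kappa$, this yields

$$\varphi'(\sigma)=\frac{\vartheta(\sigma)}{\sigma}=\frac{\kappa}{\prod_{j=1}^rg_j(\vartheta(\sigma))}\qquad(\sigma>0). \tag{4}$$

Thus $\varphi$ is increasing, $y\mapsto\varphi(e^y)$ is convex, and $\varphi$ is strictly concave when $r\ge1$. It is smooth on $(0,\infty)$, and $\varphi(0)=0$.

### A.2 Aligned Points

Let $U\in\mathbb R^{K\times p}$ have orthonormal columns in $\mathbb 1^\perp$. Let $\Sigma\succ0$ be $p\times p$, and put $\Theta=\vartheta(\Sigma)$. Set $E_0=E_{r+2}=U$. Choose $E_1,\dots,E_{r+1}\in\mathbb R^{d\times p}$ with orthonormal columns, such that $E_{j+1}=E_j$ whenever layer $j$ is residual. We call the weights

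$$X_j=E_j\,\xi_j(\Theta)\,E_{j+1}^\top,\qquad 0\le j\le r+1, \tag{5}$$

*aligned*. They depend continuously on $\Sigma$.

**Lemma 9.** *Aligned weights have rank $p$, satisfy $Z=U\Sigma U^\top$, and have penalty $\operatorname{tr}\varphi(\Sigma)$. Moreover, $W=MA$ for some $A\succ0$, and $\|m_u-m_v\|_A^2=\mathcal D(Z)_{uv}$.*

*Proof.* Both kinds of layer satisfy $E_j^\top B_j=g_j(\Theta)E_{j+1}^\top$. Write $E=E_{r+1}$ and $\pi=\prod_{j\le r}g_j$. Then $M=U\pi(\Theta)E^\top$ and $W=Ug_{r+1}(\Theta)E^\top$, which gives the rank and $Z$. The penalty is $\operatorname{tr}\varphi(\Sigma)$ by the definition of $\varphi$. Take $A=E\,(g_{r+1}/\pi)(\Theta)\,E^\top+I-EE^\top$. Then $W=MA$ and $Z=MAM^\top$. □

For simplicial $c$, choose aligned weights with $Z=G_c$ and take $b=\beta(G_c)$. We call this a *faithful point*. It is a faithful prototype rule of full rank, with $\mathcal J=R(G_c)$.

### A.3 A Lower Bound

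**Lemma 10.** *Every choice of weights has penalty at least $R(JZJ)$.*

*Proof.* We begin with scalars $t_j\ge0$. Let $\gamma_j=t_j$ for plain layers and $\gamma_j=1+t_j$ for residual layers. We claim that

$$\varphi\Big(\prod_j\gamma_j\Big)\le\sum_j\frac{\lambda_j}2t_j^2. \tag{6}$$

We may assume the product is positive. Put $\theta=\vartheta(\prod_j\gamma_j)$. As a function of $\log\gamma_j$, the term $\frac{\lambda_j}2t_j^2$ has slope $\lambda_jt_j\gamma_j$. It is therefore convex, with slope $\theta$ at $\gamma_j=g_j(\theta)$. Hence

$$\tfrac{\lambda_j}2t_j^2\ge\tfrac{\lambda_j}2\xi_j(\theta)^2+\theta\,\big(\log\gamma_j-\log g_j(\theta)\big).$$

Summing over $j$ proves equation 6.

Now pad the outer factors with zeros to make them square. Let $t_{ij}=\sigma_i(X_j)$, and define $\gamma_{ij}$ as above. Then $\sigma_i(B_j)\le\gamma_{ij}$. Horn's product inequality and $\|J\|_2=1$ give

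$$\prod_{i\le k}\sigma_i(JZJ)\le\prod_{i\le k}\prod_j\gamma_{ij}\qquad\text{for every }k.$$

Such inequalities between decreasing sequences pass to sums of any increasing function $\varphi$ for which $\varphi(e^y)$ is convex (Horn & Johnson, 1991, §3.3). So $R(JZJ)\le\sum_i\varphi(\prod_j\gamma_{ij})$, and equation 6 finishes the proof. □

## B PROOF OF THEOREM 2

Fix a local minimizer. We write down its first-order conditions, show that $Z$ is positive semi-definite, and deduce that the weights are aligned. We then perturb within the aligned family.

### B.1 The Multipliers

The loss is a finite convex function of $(Z,b)$, and $Z$ is smooth in the weights. The subgradient chain rule therefore supplies multipliers $a_{uv}\in[0,1]$ for $u\ne v$, with

$$a_{uv}=1\ \text{ if }\mu_{uv}<\tfrac12c_{uv},\qquad a_{uv}=0\ \text{ if }\mu_{uv}>\tfrac12c_{uv},$$

such that the penalty minus $\sum a_{uv}\mu_{uv}$ is stationary. Define $\Lambda_{uv}=-a_{uv}$ and $\Lambda_{uu}=\sum_{v\ne u}a_{uv}$. Then $\Lambda\mathbb 1=0$, and

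$$\sum_{u\ne v}a_{uv}\mu_{uv}=\langle\Lambda,Z\rangle+\mathbb 1^\top\Lambda b.$$

Write $P_j=B_0\cdots B_{j-1}$ and $Q_j=B_{j+1}\cdots B_{r+1}$, with empty products equal to the identity. Stationarity says

$$\Lambda^\top\mathbb 1=0,\qquad\lambda_jX_j=P_j^\top\Lambda Q_j^\top. \tag{7}$$

The first condition means $\sum_va_{uv}=\sum_va_{vu}$ for each $u$. It implies

$$x^\top\Lambda x=\tfrac12\sum_{u\ne v}a_{uv}(x_u-x_v)^2\ge0,\qquad\sum_{u\ne v}a_{uv}\mu_{vu}=\langle\Lambda,Z^\top\rangle. \tag{8}$$

The second condition, at $j=0$ and $j=r+1$, gives $\mathbb 1^\top H=\mathbb 1^\top W=0$. Hence $Z=JZJ$. It also gives

$$\Lambda Z^\top=\lambda_0HH^\top,\qquad Z^\top\Lambda=\lambda_{r+1}WW^\top. \tag{9}$$

### B.2 Symmetry of the Logits

**Lemma 11.** *There are orthonormal vectors $x_i$ and numbers $\sigma_i,f_i>0$ such that $Z=\sum_i\sigma_ix_ix_i^\top$ and $\Lambda x_i=f_ix_i$.*

*Proof.* Take a compact singular value decomposition $Z=U\Sigma V^\top$, and let $C=U^\top\Lambda V$. Both matrices in equation 9 are symmetric. It follows that

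$$\Lambda V=UC,\qquad\Lambda^\top U=VC^\top,\qquad C\Sigma=\Sigma C^\top,\qquad\Sigma C=C^\top\Sigma.$$

Thus $C\Sigma^2=\Sigma^2C$. So $C$ commutes with $\Sigma$, and is then symmetric. Diagonalize the two together. We obtain left and right singular vectors $x_i,y_i$ of $Z$ with

$$\Lambda y_i=f_ix_i,\qquad\Lambda^\top x_i=f_iy_i.$$

Equation 9 gives $f_i\sigma_i=\lambda_0\|H^\top x_i\|^2$. This is positive because $Q_0^\top H^\top x_i=Z^\top x_i\ne0$.

It remains to show $x_i=y_i$. Expanding $(x_i-y_i)^\top\Lambda(x_i-y_i)\ge0$ yields

$$y_i^\top\Lambda x_i\le f_i\big(2\langle x_i,y_i\rangle-1\big)=f_i\big(1-\|x_i-y_i\|^2\big).$$

Multiply by $\sigma_i$ and sum, using $\langle\Lambda,Z\rangle=\sum_i\sigma_if_i$:

$$\langle\Lambda,Z^\top-Z\rangle\le-\sum_i\sigma_if_i\|x_i-y_i\|^2.$$

On the other hand, equation 8 gives

$$\langle\Lambda,Z^\top-Z\rangle=\sum_{u<v}(a_{uv}-a_{vu})(\mu_{vu}-\mu_{uv}).$$

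Each term here is nonnegative. Indeed, since $c_{uv}=c_{vu}$, the inequality $\mu_{uv}<\mu_{vu}$ forces $a_{uv}\ge a_{vu}$. Hence $x_i=y_i$ for every $i$. □

### B.3 Alignment

**Lemma 12.** *The weights are aligned, with $U=(x_i)$, $\Sigma=\operatorname{diag}(\sigma_i)$ and $\Theta=\operatorname{diag}(f_i\sigma_i)$. In particular, $f_i=\varphi'(\sigma_i)$.*

*Proof.* Define $\Theta$ as stated and let $E_0=U$. Equations 9 and 7 give

$$\lambda_0X_0B_0^\top=E_0\Theta E_0^\top,\qquad\lambda_{j+1}X_{j+1}B_{j+1}^\top=\lambda_jB_j^\top X_j\quad(0\le j\le r).$$

Suppose inductively that the layers before $j$ satisfy equation 5 and that $\lambda_jX_jB_j^\top=E_j\Theta E_j^\top$. It suffices to establish equation 5 for layer $j$. That formula gives $\lambda_jB_j^\top X_j=E_{j+1}\Theta E_{j+1}^\top$, which continues the induction.

*Plain layers.* Here $X_jX_j^\top=E_j\xi_j(\Theta)^2E_j^\top$. The matrix $E_{j+1}=X_j^\top E_j\xi_j(\Theta)^{-1}$ has orthonormal columns and satisfies equation 5.

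*Residual layers.* Here $X_j+X_jX_j^\top$ is symmetric, so $X_j$ is symmetric. By equation 7, its columns lie in $\operatorname{col}(P_j^\top)=\operatorname{col}(E_j)$. Therefore $X_j=E_jYE_j^\top$, with $Y$ symmetric and $\lambda_j(Y+Y^2)=\Theta$. Each eigenvalue of $Y$ is either positive or below $-1$. If all are positive, then $Y=\xi_j(\Theta)$, as required.

Suppose instead that $B_je=-\gamma e$ for some $\gamma>0$ and unit vector $e\in\operatorname{col}(E_j)$. Since $\operatorname{rank}Z\le K-1<d$, there is a unit vector $e'\perp\operatorname{col}(E_j)$. Put $e_t=e\cos t+e'\sin t$. Let $O_t$ be the rotation of this plane with $e^\top O_t=e_t^\top$, extended by the identity. Make the replacements

$$X_j\to X_j+\gamma e(e-e_t)^\top,\qquad X_i\to O_t^\top X_iO_t\ \ (j<i\le r),\qquad X_{r+1}\to O_t^\top X_{r+1}.$$

The first changes $P_jB_j$ to $P_jB_jO_t$, and the others change $Q_j$ to $O_t^\top Q_j$. So $Z$ is unchanged. Only the norm of $X_j$ changes, and only through $e^\top X_j$, whose squared norm falls from $(1+\gamma)^2$ to $1+\gamma^2+2\gamma\cos t$. For small $t\neq0$, this contradicts local minimality.

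The induction ends with $Z=U\big(\prod_jg_j(\Theta)\big)E_{r+2}^\top$. Compare this with $Z=U\Sigma U^\top$. Taking norms of the rows of $U^\top Z$ gives $\prod_jg_j(\Theta)=\Sigma$, and then $E_{r+2}=U$. Thus $\Theta=\vartheta(\Sigma)$, and equation 4 gives $f_i=\varphi'(\sigma_i)$. □

### B.4 Parts (i)–(iii)

**Part (i).** Lemmas 9 and 12 give $W=MA$. The loss is convex in $b$, so the locally optimal bias is optimal for the given $Z$. Equation 3 then gives $\mathcal L(Z,b)=\ell(Z)$.

**Part (ii).** Suppose fewer than $\binom{p+1}2$ pairs are exact. By a dimension count, some symmetric $p\times p$ matrix $\Delta\ne0$ satisfies $\mathcal D(U\Delta U^\top)_{uv}=0$ on every exact pair. Put $Z_\pm=Z\pm U\Delta U^\top$. Scale $\Delta$ so that $\Sigma\pm\Delta\succ0$ and no nonzero entry of $\mathcal D(Z)-c$ changes sign at $Z_\pm$. Then $\ell(Z_+)+\ell(Z_-)=2\ell(Z)$.

For $0<t<1$, replace $\Sigma$ by $\Sigma\pm t\Delta$ in equation 5, and use the bias $(1-t)b+t\beta(Z_\pm)$. These two points converge to our local minimizer as $t\to0$. By convexity, their losses are at most $(1-t)\ell(Z)+t\ell(Z_\pm)$. Their average loss is thus at most $\ell(Z)$.

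Their penalties satisfy, by Jensen's inequality,

$$\operatorname{tr}\varphi(\Sigma\pm t\Delta)\le\sum_i\varphi(\sigma_i\pm t\Delta_{ii}).$$

Since $\varphi$ is strictly concave, this is strict unless $\Delta$ is diagonal. The two right-hand sides average to at most $\operatorname{tr}\varphi(\Sigma)$, strictly unless $\Delta$ has zero diagonal. As $\Delta\neq0$, the average penalty is strictly below $\operatorname{tr}\varphi(\Sigma)$. One of the two points therefore has a smaller objective, a contradiction.

**Part (iii).** By part (ii), all $\binom K2$ pairs are exact. So $Z=G_c$ and $\mathcal L(Z,b)=\ell(Z)=0$. The margins $\mu_{uv}$ and $\mu_{vu}$ are each at least $\frac12c_{uv}$ and sum to $c_{uv}$. They are therefore equal, and $b-\beta(Z)$ is constant. □

## C PROOFS OF PROPOSITIONS 3 AND 4

At any parameter point, define the slack matrix $s=\mu-\frac12c$, which has zero diagonal. Since $J\mu J=-JZJ$, we have

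$$\bar Z:=JZJ=G_c-JsJ,\qquad\mathcal J\ge\sum_{u\ne v}[-s_{uv}]_++R(\bar Z). \tag{10}$$

The inequality is Lemma 10. We also use the bound $[-x]_++ax\ge\min\{a,1-a\}\,|x|$ for $0<a<1$.

### C.1 Proof of Proposition 3

Let $\tau=\operatorname{tr}G_c$. Write $\epsilon$ and $\delta$ for the left and right sides of the hypothesis, so that $\epsilon<\delta\le\kappa/3$. Residual layers satisfy $1\le g_j(\theta)\le e^{\theta/\lambda_j}$. Equation 4 then gives $\vartheta(\sigma)\le\kappa\sigma$ and

$$0\le\kappa-\varphi'(\sigma)\le\kappa^2\sigma\sum_{j=1}^r\lambda_j^{-1}.$$

Hence $\kappa\sigma-\varphi(\sigma)$ is $\epsilon$-Lipschitz on $[0,2\tau]$, and $\varphi(2\tau)>\kappa\tau\ge R(G_c)$.

Consider any point with $\mathcal J\le R(G_c)$. By equation 10, the singular values of $\bar Z$ lie in $[0,2\tau]$. The inequality of Mirsky (1960) gives

$$\sum_i|\sigma_i(\bar Z)-\sigma_i(G_c)|\le\|JsJ\|_*\le\|s\|_1.$$

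Also, $\|\bar Z\|_*\ge\operatorname{tr}\bar Z=\tau+\frac1K\sum_{u\ne v}s_{uv}$. Therefore

$$\mathcal J-R(G_c)\ge\sum_{u\ne v}\Big([-s_{uv}]_++\frac\kappa Ks_{uv}\Big)-\epsilon\|s\|_1\ge(\delta-\epsilon)\|s\|_1.$$

So a faithful point is a global minimizer, and every global minimizer has $s=0$. By §B, it also has $Z=\bar Z=G_c$ and $W=MA$. Its margins are symmetric, so it is a faithful prototype rule.

Now let $r=0$ and take a local minimizer. By Lemma 12 and $d\ge K$, there is $O\in\mathbb R^{K\times d}$ with orthonormal rows such that

$$H=\sqrt{\kappa/\lambda_0}\,Z^{1/2}O,\qquad W=\sqrt{\kappa/\lambda_1}\,Z^{1/2}O.$$

These formulas lift the segment $(Z_t,b_t)$ from $(Z,b)$ to $(G_c,\beta(G_c))$ to a continuous path of parameters. Along it, $\mathcal J=\mathcal L(Z_t,b_t)+\kappa\operatorname{tr}Z_t$ is convex in $t$. The path starts at a local minimum and ends at the global minimum, so the two values agree. □

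### C.2 Proof of Proposition 4

**Part (i).** By Theorem 2, $Z=G_c$ is positive semi-definite of rank $K-1$. The vectors $x_i$ span $\mathbb 1^\perp$, so Lemmas 11 and 12 give $\Lambda=\varphi'(G_c)$. Its off-diagonal entries are $-a_{uv}\in[-1,0]$.

**Part (ii).** Put $a_{uv}=-\varphi'(G_c)_{uv}$ and $\delta=\min_{u\ne v}\min\{a_{uv},1-a_{uv}\}>0$. View $\bar Z$ as an operator on $\mathbb 1^\perp$. The function $R(\bar Z)=\operatorname{tr}\varphi\big((\bar Z^\top\bar Z)^{1/2}\big)$ is smooth near the invertible operator $G_c$, and its gradient there is $\varphi'(G_c)$. For small $s$, equation 10 therefore gives

$$\mathcal J-R(G_c)\ge\sum_{u\ne v}\big([-s_{uv}]_++a_{uv}s_{uv}\big)-O(\|s\|_1^2)\ge\frac\delta2\|s\|_1.$$

The slack is continuous in the parameters and vanishes at a faithful point, where $\mathcal J=R(G_c)$. That point is thus a local minimizer. □

## D PROOFS FOR §3.2 AND §3.3

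### D.1 Lemmas

**Lemma 13.** *For every backbone and all weight decays, there are $\zeta\ge0$ and a nonnegative measure $\omega$ on $(0,\infty)$, not both zero, such that*

$$\varphi'(\sigma)=\zeta+\int\frac{\omega(dt)}{\sigma+t}\qquad(\sigma>0). \tag{11}$$

*Proof.* A *complete Bernstein function* is a finite function on $(0,\infty)$ of the form

$$F(\sigma)=\zeta_0+\zeta\sigma+\int_{(0,\infty)}\frac{\sigma}{\sigma+t}\,\omega(dt),\qquad\zeta_0,\zeta,\omega\ge0.$$

These functions form a convex cone containing $\sqrt\sigma$. The cone is closed under composition and finite pointwise limits. If $F\not\equiv0$ belongs to it, so does $\sigma/F(\sigma)$ (Schilling et al., 2012, Chapters 6–7). In particular, every $g_j$ is a complete Bernstein function.

Moreover, $\log g_j$ is $\frac12$-Lipschitz in $\log\theta$. This is immediate for a plain layer. For a residual layer, $\theta=\lambda_jg_j(g_j-1)$ gives

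$$\frac{d\log\theta}{d\log g_j}=\frac{2g_j-1}{g_j-1}\ge2.$$

For $0\le j\le r$, let $\vartheta_j$ be the inverse of $\theta\mapsto(\theta/\kappa)\prod_{i=1}^jg_i(\theta)$. Then $\vartheta_0(\sigma)=\kappa\sigma$ and $\vartheta_r=\vartheta$. Since the $g_i$ increase, $\log\vartheta_j$ is $1$-Lipschitz in $\log\sigma$.

Suppose $\vartheta_{j-1}$ is a complete Bernstein function. For fixed $\sigma$, the number $\vartheta_j(\sigma)$ is a fixed point of

$$\theta\mapsto\vartheta_{j-1}\big(\sigma/g_j(\theta)\big).$$

This map is a $\frac12$-contraction in $\log\theta$. Hence the iterates

$$F_0\equiv1,\qquad F_{n+1}(\sigma)=\vartheta_{j-1}\big(\sigma/g_j(F_n(\sigma))\big)$$

converge pointwise to $\vartheta_j$. Each is a complete Bernstein function by the closure properties, and so is the limit.

By induction, $\vartheta$ is a complete Bernstein function. Its constant term is $\vartheta(0)=0$. Dividing by $\sigma$ and using equation 4 proves the claim. □

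**Lemma 14.** *Let $L$ be the Laplacian of a connected graph, and let $F\not\equiv0$ have the form in equation 11. Then every off-diagonal entry of $F(L^\dagger)$ is negative.*

*Proof.* Comparing the two sides on the eigenvectors of $L$, including $\mathbb 1$, gives

$$F(L^\dagger)=\zeta J+\int t^{-1}\big(I-(I+tL)^{-1}\big)\,\omega(dt).$$

Choose $\eta>\max_uL_{uu}$. The matrix $\eta I-L$ is nonnegative and irreducible, with row sums $\eta$. Hence

$$(I+tL)^{-1}=\sum_{n\ge0}\frac{t^n(\eta I-L)^n}{(1+t\eta)^{n+1}}$$

is entrywise positive. The off-diagonal entries of $J$ and of the integrand are therefore negative. □

### D.2 Proof of Theorem 5 and Corollary 6

**(i) ⇒ (ii).** Lemmas 13 and 14 show that $\Lambda=\varphi'(L^\dagger)$ has negative off-diagonal entries. We next bound their size. Put $\lambda=\max_j\lambda_j$. If $\vartheta(\sigma)\le\lambda$, then $\varphi'(\sigma)\le\lambda/\sigma$. Otherwise every $g_j(\vartheta(\sigma))\ge1$, and $\varphi'(\sigma)\le\kappa\le\lambda$. So $\lambda<\bar\lambda$ implies

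$$\|\Lambda\|_2\le\lambda\max\{1,\|L\|_2\}<2.$$

The eigenvalues of $\Lambda$ lie in $[0,\|\Lambda\|_2]$. For $u\neq v$, it follows that

$$|\Lambda_{uv}|\le\big\|\Lambda-\tfrac12\|\Lambda\|_2I\big\|_2\le\tfrac12\|\Lambda\|_2<1.$$

Proposition 4(ii) now applies.

**(ii) ⇒ (iii)** is immediate.

**(iii) ⇒ (i).** For a plain backbone, let $\tilde\lambda$ be the geometric mean of the weight decays. Then $\vartheta(\sigma)=\tilde\lambda\sigma^{2/(r+2)}$. By Proposition 4(i), $c$ is simplicial, and

$$\varphi'(G_c)=\tilde\lambda\,(G_c^\dagger)^{r/(r+2)} \tag{12}$$

has no positive off-diagonal entry for infinitely many $r$. Divide by $\tilde\lambda$ and let $r\to\infty$ to get the same sign pattern for $G_c^\dagger$. This matrix is symmetric, annihilates $\mathbb 1$ and has rank $K-1$. It is therefore the Laplacian of a connected graph. □

**Corollary 6.** The Kron-reduced Laplacian $L_{\mathcal T}$ is the leaf block of the tree's Laplacian minus a positive semi-definite matrix. That block is diagonal with entries at most $1/w$, so $\|L_{\mathcal T}\|_2\le1/w$. Theorem 5 gives a full-rank local minimizer. Every such minimizer is faithful, by Theorem 2(iii) when $r\ge1$ and by Proposition 3 when $r=0$, since $\kappa<2<K$. Finally, a faithful head satisfies $JMAM^\top J=G_c$, which requires $\operatorname{rank}(JM)=K-1$. □

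### D.3 Proof of Theorem 7

As $\alpha\to0$, the matrix $(G_c^\dagger)^\alpha$ tends to $J$, whose off-diagonal entries are negative. The set defining $\alpha^*$ is thus nonempty. It is closed in $(0,1]$, so it has a maximum. The matrix $L=(G_c^\dagger)^{\alpha^*}$ is the Laplacian of a connected graph, and $\alpha^*=1$ exactly when $G_c^\dagger$ is one.

For part (i), let $\gamma=r/((r+2)\alpha^*)\in(0,1)$. The identity

$$\sigma^{-\gamma}=\frac{\sin\pi\gamma}{\pi}\int_0^\infty\frac{t^{-\gamma}}{\sigma+t}\,dt$$

and Lemma 14 show that $L^\gamma=(G_c^\dagger)^{r/(r+2)}$ has negative off-diagonal entries. By equation 12, Proposition 4(ii) applies once $\tilde\lambda$ is small enough.

For part (ii), the matrix in equation 12 has a positive off-diagonal entry. Proposition 4(i) then excludes full rank. □

### D.4 Proof of Corollary 8

If no two members cross, every $c_w$ is a tree distance and hence a resistance metric.

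Suppose $S$ and $S'$ cross. Pick one class from each of $S\cap S'$, $S\setminus S'$, $S'\setminus S$ and the complement of $S\cup S'$, in that order. Give $S$ and $S'$ weight $1$, and all other members weight $\epsilon$. Let $G_\epsilon$ be the centered Gram matrix of the cost restricted to these four classes. It is positive-definite on $\mathbb 1^\perp$ because $\mathcal S$ contains the singletons.

As $\epsilon\to0$, $G_\epsilon$ tends to the Gram matrix of a unit square. On $\mathbb 1^\perp$, this limit has eigenvalues $1,1,0$, with null vector $z=\frac12(1,-1,-1,1)^\top$. If $\sigma_\epsilon$ is the least positive eigenvalue of $G_\epsilon$, it follows that $\sigma_\epsilon G_\epsilon^\dagger\to zz^\top$. The $(1,4)$ entry of this limit is positive.

For small $\epsilon$, the restricted cost is therefore not a resistance metric. Restrictions of resistance metrics are resistance metrics, so $c_w$ is not one either. □
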